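# Slow cooling of the SAEM algorithm for a two-component Gaussian mixture: a sharp threshold and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SAEM algorithm of Celeux and Diebolt combines EM and stochastic EM, with a weight $\gamma_n\downarrow0$ on the latter. Its authors suggested that it should generally reach the global maximizer of the likelihood. We show that slow cooling can prevent this.

Consider $N$ observations from the equal mixture of $\mathcal N(\pm\mu,I_d)$, where $d/\log N\to\infty$ and $|\mu|^2/d\to\kappa$. We fit two weights and two means, and require only that the simulated classes be nonempty. Suppose the schedule spends at least $e^{CNd}$ iterations near $\gamma_*=0.2822\ldots$. Then, with high probability and from any start, SAEM converges to the global maximizer if $\kappa>\kappa_*=0.0302\ldots$. If $\kappa<\kappa_*$, it converges to a local maximizer in which one component sits on a single observation. A similar collapse occurs for any fixed minimal class size when $\kappa$ is small enough.

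We also give univariate samples of size 60, and starting points, for which every deterministic nonincreasing schedule tending to zero misses the global maximizer with probability arbitrarily close to one.

**Keywords:** maximum likelihood, Gaussian mixture, cooling schedule, bounded noise, phase transition.

## 1. Introduction

The EM algorithm [6] is the standard method for fitting a finite mixture, but its outcome depends on its starting point. For Gaussian mixtures, the likelihood can have arbitrarily many local maximizers [1]. With three or more components, randomly started EM can fail even at the population level [11].

Celeux and Diebolt [4] proposed SAEM as a remedy. Each iteration averages an EM update and a stochastic EM (SEM) update, the second with a weight $\gamma_n$ which decreases to zero. Their theorem asserts, under technical assumptions, almost sure convergence to a *local* maximizer. They also suggest that the limit should generally be the *global* maximizer, regardless of the start. They draw a parallel with simulated annealing and recommend a slow decrease of $\gamma_n$.

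For simulated annealing on a finite space, such an expectation is justified. Hajek [8] proved that the schedule $c/\log n$ concentrates the process on the global optima once $c$ is large enough. It is therefore natural to ask whether slow cooling allows "local" to be replaced by "global" in the theorem of [4].

The answer is negative. Since the perturbation of SAEM is bounded, a neighbourhood of a local maximizer can become impossible to leave at a *positive* value of $\gamma$. In the models studied here, slow cooling selects the maximizers which freeze first, and their likelihood can be very poor.

Our main result, Theorem 1, determines this selection for typical samples from a correctly specified mixture of two spherical Gaussians, in dimension $d\gg\log N$. When only empty classes are forbidden, there is a sharp threshold at $|\mu|^2/d=0.0302\ldots$. Below it, slowly cooled SAEM puts one component on a single observation, even when it starts at the maximum likelihood estimate. Theorem 2 shows that, for small enough $|\mu|^2/d$, imposing a fixed minimal class size does not cure the collapse. These two theorems concern very slow schedules. Theorem 3 gives a univariate example in which no deterministic nonincreasing schedule works from all starts.

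To our knowledge, the later work on this algorithm, such as the extension of the convergence theorem by Biscarat [2] and the experimental study [3], does not identify which maximizer is selected. The algorithm of Delyon, Lavielle and Moulines [5] has the same name but averages over past simulations, and it is not considered here.

The closest work on the landscape is that of Silva-Sánchez and Lederman [12]. They show that, with enough noise and a high enough dimension, most partitions are fixed points of Lloyd's algorithm, because each observation attracts its own centre. The same effect creates our spurious maximizers. The need for a separation of order $\sqrt d$ has been examined for gradient EM in [13]. We borrow three further ideas: the near-orthogonality of high-dimensional data [9], the appearance of absorbing sets under bounded noise [10], and the comparison of exponential transition rates [7].

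Section 2 describes the algorithms. Theorems 1, 2 and 3 occupy Sections 3, 4 and 5, and the technical part of Theorem 2 is postponed to the Appendix.

Throughout, $h(x,a)$ is the $\mathcal N(a,I_d)$ density. The parameter is $\phi=(p_1,a_1,a_2)$, with $0<p_1<1$ and $p_2=1-p_1$, and the log-likelihood is

$$L(\phi)=\sum_{i=1}^N\log\{p_1h(x_i,a_1)+p_2h(x_i,a_2)\}.\tag{1.1}$$

## 2. The EM, SEM and SAEM algorithms

The posterior probability that $x_i$ belongs to class 1 is $t_i(\phi)=(1+e^{-\ell_i(\phi)})^{-1}$, where

$$\ell_i(\phi)=\log(p_1/p_2)+\tfrac12\left(|x_i-a_2|^2-|x_i-a_1|^2\right).\tag{2.1}$$

For $t\in[0,1]^N$, not identically 0 or 1, put

$$n_1=\sum_it_i,\qquad n_2=N-n_1,\qquad v_{1i}=t_i/n_1,\qquad v_{2i}=(1-t_i)/n_2 .$$

For a probability vector $w$, write $a(w)=\sum_iw_ix_i$. The M step is the map $M(t)=(n_1/N,\,a(v_1),\,a(v_2))$. The EM operator is $T(\phi)=M(t(\phi))$, and it satisfies $L\circ T\ge L$ [6].

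Fix an integer $m\ge1$. A labelling $z\in\{0,1\}^N$ is *admissible* if each class has at least $m$ elements. This is the threshold $c(N)=m/N$ of [4]. The SAEM iteration is as follows.

**E step.** Compute $t^n=t(\phi^n)$.

**S step.** Draw independent $z^n_i\sim\text{Bernoulli}(t^n_i)$. If $z^n$ is not admissible, replace it by an admissible labelling, according to some *restart rule*.

**M step.** Put

$$\phi^{n+1}=(1-\gamma_n)\,T(\phi^n)+\gamma_n\,M(z^n).\tag{2.2}$$

EM and SEM correspond to $\gamma_n\equiv0$ and $\gamma_n\equiv1$. A *schedule* is a deterministic nonincreasing sequence in $[0,1]$ which tends to zero. It may depend on the sample and on $\phi^0$. All our results hold for every restart rule.

We do not use the convergence theorem of [4]. Its assumption of finitely many fixed points cannot be taken literally here, since every $(p_1,\bar x,\bar x)$ is fixed. The following lemma replaces it.

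**Lemma 1.** *Let $\Gamma=\max_{i,k}|x_i-x_k|^2$ and $b=\log\{8N(1+\Gamma)\}$. Let $z$ be a labelling with two nonempty classes, and put*
$$\Lambda(z)=\{\ell\in\mathbf R^N:(2z_i-1)\ell_i>b\text{ for all }i\}.$$
*Suppose that a sequence (2.2), with $\gamma_n\to0$, satisfies $(2z_i-1)\ell_i(\phi^n)\ge b+1$ for all $i$ and all large $n$. Then it converges to a local maximizer of $L$, which is the only fixed point $\phi$ of $T$ with $\ell(\phi)\in\Lambda(z)$.*

*Proof.* Let $\Psi$ be the map which sends $\ell(\phi)$ to $\ell(T(\phi))$. It is defined on $\mathbf R^N$ through $\ell\mapsto t\mapsto \ell(M(t))$. On the convex set $\Lambda(z)$ we have $n_1,n_2\ge1/2$ and $|dt_i/d\ell_i|\le e^{-b}$. Moreover,

$$\left|\frac{\partial\,\ell_k(M(t))}{\partial t_i}\right|=\left|\sum_{j=1}^2\frac{1+\langle x_k-a(v_j),\,x_i-a(v_j)\rangle}{n_j}\right|\le4(1+\Gamma).$$

Thus $\Psi$ is $\frac12$-Lipschitz on $\Lambda(z)$ for the sup norm, and has at most one fixed point there.

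The sequence $\ell^n=\ell(\phi^n)$ is bounded and satisfies $\ell^{n+1}=\Psi(\ell^n)+O(\gamma_n)$. Hence $\delta=\limsup_{n,n'\to\infty}\|\ell^n-\ell^{n'}\|_\infty$ satisfies $\delta\le\delta/2$. It follows that $\ell^n$ converges to a fixed point of $\Psi$ in $\Lambda(z)$, and that $\phi^n$ converges to the corresponding fixed point $\phi^\infty$ of $T$.

By the contraction property, EM converges to $\phi^\infty$ from every nearby point. Since EM does not decrease $L$, the point $\phi^\infty$ is a local maximizer. ∎

We also need an upper bound for $L$. Put $L_0=\sum_i\log h(x_i,0)$. For any $\phi$, with $n_j$ and $v_j$ computed from $t(\phi)$,

$$L(\phi)-L_0\le\tfrac12\sum_jn_j|a(v_j)|^2.\tag{2.3}$$

To see this, let $t_{1i}=t_i$ and $t_{2i}=1-t_i$, so that $L=\sum_{i,j}t_{ji}\log\{p_jh(x_i,a_j)/t_{ji}\}$. Use $\sum_jt_{ji}\log(p_j/t_{ji})\le0$, and then maximize over the $a_j$.

## 3. The limit of SAEM in high dimension

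Let $x_i=s_i\mu+g_i$, where the signs $s_i$ are uniform on $\{-1,1\}$, the $g_i$ are $\mathcal N(0,I_d)$, and all these variables are independent. Both $d$ and $\mu$ depend on $N$. We assume that, as $N\to\infty$:

**(H1)** $d/\log N\to\infty$.

**(H2)** $|\mu|^2/d\to\kappa\in[0,\infty)$.

Gaussian and chi-square tail bounds, with a union bound, provide $\eta_N\to0$ such that the event

$$E_N:\qquad\max_{i,k}\left|d^{-1}\langle x_i,x_k\rangle-\kappa s_is_k-\delta_{ik}\right|\le\eta_N,\qquad\Big|\sum_is_i\Big|\le\eta_NN$$

has probability tending to one. We work on $E_N$. Each $o(1)$ below is uniform over the sample, the state of the algorithm and the labelling drawn.

For a probability vector $w$, put $\sigma(w)=\sum_iw_is_i$. Let $e_i$ be the $i$th unit vector of $\mathbf R^N$. Since $\|e_i-w\|_1\le2$,

$$d^{-1}|x_i-a(w)|^2=D_i(w)+o(1),\qquad D_i(w)=\kappa\,(s_i-\sigma(w))^2+|e_i-w|^2.\tag{3.1}$$

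Consequently, if $a_j=a(w_j)$ and $p_1,p_2\ge1/(10N)$, then $\ell_i=\frac d2(\Delta_i+o(1))$, where

$$\begin{aligned}\Delta_i&=D_i(w_2)-D_i(w_1)\\&=\kappa\left[(s_i-\sigma(w_2))^2-(s_i-\sigma(w_1))^2\right]+|w_2|^2-|w_1|^2+2(w_{1i}-w_{2i}).\end{aligned}\tag{3.2}$$

We first record what the likelihood itself prefers. The *true labelling* is the one whose class 1 is $\{i:s_i=1\}$.

**PROPOSITION 1.** *Assume (H1) and (H2).*

*(i) Let $\kappa>0$. On $E_N$, for large $N$, the global maximizer of $L$ is unique up to an exchange of labels, and it classifies every observation correctly. Start EM from the partition obtained by drawing two observations at random and assigning each $x_i$ to the nearer one, as in [4, Section 6]. Then EM converges to the global maximizer with probability at least $1/2-o(1)$.*

*(ii) Suppose that $|\mu|$ is bounded away from zero and that $d=o(N|\mu|^2)$. There is $c>0$ such that $\sup L-L_0\ge cN|\mu|^2$ with probability tending to one. On the other hand, for fixed $m$,*
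$$\sup\{L(\phi)-L_0:\ \min(n_1,n_2)\le m+1\}\le o_P(N|\mu|^2).$$

*Proof.* (i) Write $\sigma_j=\sigma(v_j)$. We have $|a(v_j)|^2/d=\kappa\sigma_j^2+|v_j|^2+o(1)$ and $n_j|v_j|^2\le1$. Hence (2.3) gives

$$L(\phi)-L_0\le\frac{Nd}2\Big\{\kappa\sum_j\frac{n_j}N\sigma_j^2+o(1)\Big\}.$$

Let $z$ be the true labelling. Keeping only the true component in each term of (1.1) gives $L(M(z))-L_0\ge\frac{Nd}2(\kappa-o(1))$.

Projecting the means onto the convex hull of the sample does not decrease $L$, so $L$ attains its supremum when $p_1$ ranges over $[0,1]$. The values $p_1=0,1$ are excluded, because they give $L-L_0\le N|\bar x|^2/2=o(Nd)$. A global maximizer is therefore a fixed point of $T$. It satisfies

$$\sum_j(n_j/N)(1-\sigma_j^2)=o(1),\qquad\sum_j(n_j/N)\sigma_j=o(1).$$

After a possible exchange of labels, these relations force $n_j/N=1/2+o(1)$, $\sigma_1=1-o(1)$ and $\sigma_2=-1+o(1)$.

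For any $t$ with these three properties, (3.2) gives $\Delta_i=4\kappa s_i+o(1)$ at $M(t)$. Thus $s_i\ell_i\ge\kappa d$ for all $i$ at the maximizer. By induction, the same holds along the EM sequence started at $M(z)$. Lemma 1 shows that this sequence converges to the maximizer, and that the maximizer is unique up to labels.

Finally, the two observations drawn have opposite signs with probability $1/2+o(1)$. In that case (3.1) shows that the initial partition is the true one.

(ii) At the true parameter, $L-L_0=\sum_i\{\log\cosh\langle\mu,x_i\rangle-|\mu|^2/2\}$. The summands have variance at most $|\mu|^2$. Their mean is the Kullback–Leibler divergence of the mixture from $\mathcal N(0,I_d)$. This is a positive continuous function of $|\mu|>0$, bounded below by $|\mu|^2/2-\log2$. Chebyshev's inequality gives the first assertion.

If $n_1\le m+1$, then $n_1|a(v_1)|^2=O(d)$. Since $n_2a(v_2)=N\bar x-n_1a(v_1)$, we also have $n_2|a(v_2)|^2=O(N|\bar x|^2+d)$. We conclude from (2.3) and $E(N|\bar x|^2)=d+|\mu|^2$. ∎

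Now define, for $0\le\gamma\le1/2$,

$$f(\gamma)=1-4\gamma+2\gamma^2,\qquad g(\gamma)=\frac{\gamma^2}{4-4\gamma-3\gamma^2}.$$

The function $f$ decreases and $g$ increases. Let $\gamma_*$ be the point where they meet, and $\kappa_*$ their common value. Evaluation at $0.2822$ and $0.2823$ gives

$$0.2822<\gamma_*<0.2823,\qquad0.03025<\kappa_*<0.03029,\qquad2(1-\gamma_*)^2=1+\kappa_*.\tag{3.3}$$

**THEOREM 1.** *Assume (H1) and (H2), with $m=1$ and $\kappa\ne\kappa_*$. There are $\varepsilon,C>0$, depending only on $\kappa$, such that the following holds for large $N$ and every sample in $E_N$.*

*Take any starting point and any schedule with at least $e^{CNd}$ terms in $[\gamma_*-\varepsilon,\gamma_*+\varepsilon]$. With probability at least $1-e^{-N}$, SAEM converges to a local maximizer $\phi^\infty$ of $L$ with the following property.*

*(i) If $\kappa<\kappa_*$, one component of $\phi^\infty$ has weight $(1+o(1))/N$, and its mean is within $o(1)$ of a single observation.*

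*(ii) If $\kappa>\kappa_*$, then $\phi^\infty$ is the global maximizer.*

**Remarks**

(i) Both families of schedules in [4], namely $cn^{-\alpha}$ and $c(\log n)^{-\nu}$ truncated at 1, satisfy the hypothesis when $c$ is large enough. For $c/\log n$ it suffices that $c\ge CNd$. Increasing $c$ further never restores the global maximizer.

(ii) Case (i) includes classical regimes, such as $\mu$ of fixed nonzero length and $\log N\ll d\ll N$. There, by Proposition 1(ii), SAEM retains a vanishing fraction of the available gain $\sup L-L_0$.

(iii) For $0<\kappa<\kappa_*$, plain EM with a random start succeeds with probability at least $1/2-o(1)$. Slowly cooled SAEM succeeds with probability at most $e^{-N}$, even when started at the maximizer.

*Proof of Theorem 1.* We begin with some conventions. The *state* is the vector $t=t(\phi)$. Let $u_1,u_2$ be the uniform probability vectors on the two classes of the labelling drawn, and put $\lambda=1-\gamma$. After one iteration the means are $a(w_j)$, where

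$$w_j=\lambda v_j+\gamma u_j .$$

The new weights are at least $\gamma/N$, and also at least $\min(n_1,n_2,1)/N$. One of these bounds makes (3.2) applicable at each use below.

Fix a small $\beta>0$. Observation $i$ is *firm* in class 1 if $\ell_i\ge\beta d$, and firm in class 2 if $\ell_i\le-\beta d$. Note that $Ne^{-\beta d}\to0$. Up to an exchange of labels, a state is

- *collapsed* if one observation is firm in class 1 and all the others are firm in class 2;
- *separated* if all but at most $\sqrt N$ observations are firm in their true class.

A probability vector is *diffuse* if its largest entry is $o(1)$.

We shall prove finitely many bounds of the form $\pm\Delta_i\ge\delta-o(1)$. The *margins* $\delta>0$ do not depend on $\beta$. We take $\beta$ to be one tenth of the smallest margin, so that each such bound implies firmness.

The proof has three steps. Step 1 shows that the target set of states is absorbing once $\gamma\le\gamma_*+\varepsilon$. Step 2 shows that, for $\gamma$ near $\gamma_*$, it can be reached from every state in a bounded number of iterations. Step 3 combines these facts.

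**Step 1.** *Let $\bar\gamma\le0.29$. If $\kappa<\min(\kappa_*,f(\bar\gamma))$, an iteration with $\gamma\le\bar\gamma$ preserves each collapsed configuration, whichever admissible labelling is drawn. If $\kappa>g(\bar\gamma)$, the same is true of the set of separated states.*

*Proof of Step 1.* Call class 1 of the labelling *small* if it has at most $\sqrt N$ elements. In that case $u_2$ is diffuse and $\sigma(u_2)=o(1)$. Otherwise $u_1$ is diffuse.

Consider a state collapsed on $k$. Then $\|v_1-e_k\|_1=o(1)$, the vector $v_2$ is diffuse, and $\sigma(v_2)=o(1)$. For $i\ne k$,

$$D_i(w_1)-1\ge\lambda^2+\gamma^2u_{1i}^2-2\gamma u_{1i}-o(1),$$
$$D_i(w_2)-1\le\kappa(1+\gamma|\sigma(u_2)|)^2+\gamma^2|u_2|^2+o(1).$$

If class 1 is small, these give $-\Delta_i\ge f(\gamma)-\kappa-o(1)$. Otherwise they give

$$-\Delta_i\ge1-2\gamma-\kappa(1+\gamma)^2-o(1)\ge0.3-o(1).$$

For $k$ itself,

$$D_k(w_1)\le(4\kappa+2)\gamma^2+o(1)\le0.18+o(1),\qquad D_k(w_2)\ge\lambda^2-o(1)\ge0.5-o(1).$$

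The state therefore remains collapsed on $k$.

Now consider a separated state. Both $v_j$ are diffuse, with $\sigma(v_1)=1-o(1)$ and $\sigma(v_2)=-1+o(1)$. For $s_i=1$, (3.2) gives

$$\Delta_i\ge\kappa\left[(1+\lambda-\gamma\sigma(u_2))^2-4\gamma^2\right]-\gamma^2|u_1|^2-2\gamma u_{2i}-o(1).$$

If class 1 is small, this yields

$$\Delta_i\ge(4-4\gamma-3\gamma^2)(\kappa-g(\gamma))-2\gamma u_{2i}-o(1).$$

Otherwise it yields $\Delta_i\ge4\kappa(1-2\gamma)-2\gamma u_{2i}-o(1)$. At most $\sqrt N/4$ indices have $u_{2i}>4/\sqrt N$. The negative observations are treated symmetrically, so the new state is separated.

The same bounds show that *all* observations are firm in their true class as soon as $\gamma\le\beta$. This completes Step 1.

**Step 2.** *Let $\gamma=\gamma_*$. From any state, a suitable sequence of at most 20 admissible labellings leads to a collapsed state if $\kappa<\kappa_*$, and to a separated state if $\kappa>\kappa_*$.*

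*Proof of Step 2.* Exchange the labels if necessary so that $n_1\le n_2$. Then $v_2$ is diffuse. Write

$$\sigma_j=\sigma(v_j),\qquad q=|v_1|^2,\qquad Q=\lambda^2q,\qquad y=\lambda|\sigma_1| .$$

The state is *balanced* if $n_1\ge\sqrt N$, in which case $v_1$ is diffuse. Otherwise it is *light*, and $\sigma_2=o(1)$.

We may replace all the $s_i$ by $-s_i$. Except during a run of the growth moves defined below, we use this freedom to arrange that $\sigma_1\ge0$. Then $\sigma_2\le o(1)$, because $n_1\sigma_1+n_2\sigma_2=o(N)$.

Call $i$ *fresh* if $v_{1i}\le4/N$. There are at least $N/4-o(N)$ fresh observations of each sign. Let $I$ be a set of $r$ fresh observations of sign $\tau$, with $r$ bounded. We use three types of labelling, or *moves*. The corresponding values of $\Delta_i$ follow from (3.2), up to $o(1)$.

*Move $P_r^\tau$.* Class 2 is $I$. Then

$$\Delta_i=\kappa\left[(s_i-\lambda\sigma_2-\gamma\tau)^2-(s_i-\lambda\sigma_1)^2\right]+\frac{\gamma^2}r-Q+2\lambda v_{1i}-\frac{2\gamma}r\mathbf 1_{i\in I}.\tag{3.4}$$

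*Move $G_r^\tau$*, used in light states. Class 1 is $I$. Then

$$\Delta_i=\kappa\left[1-(s_i-\lambda\sigma_1-\gamma\tau)^2\right]-\frac{\gamma^2}r-Q+2\lambda v_{1i}+\frac{2\gamma}r\mathbf 1_{i\in I}.\tag{3.5}$$

*Move $Z$.* The labelling is the true one. Then

$$\Delta_i=\kappa\left[(s_i-\lambda\sigma_2+\gamma)^2-(s_i-\lambda\sigma_1-\gamma)^2\right]-Q+2\lambda v_{1i}.\tag{3.6}$$

We omit the $o(1)$ terms in the bounds for $\Delta_i$ from now on. We also use repeatedly that $v_{1i}\le4/\sqrt N$ for all but at most $\sqrt N/4$ indices.

We call $G_1^+$ the *growth move*, and write $I=\{k\}$. The brackets in (3.5) for $s_i=1$ and $s_i=-1$ have a nonpositive sum. So, for at least one sign, all fresh observations other than $k$ become firm in class 2. After a growth move, the state is therefore either balanced or light with the same light class. During consecutive growth moves we keep the labels and signs fixed.

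Let $F$ be the number of positive observations which are firm in class 1. Since $q\le1/n_1$, when $F\ge1$ we have

$$q\le1/F+o(1),\qquad v_{1i}\ge q-o(1)\ \text{ for each of these observations.}\tag{3.7}$$

By (3.5), a growth move gives

$$\Delta_i\ge\kappa\left[1-(\lambda+y)^2\right]-\gamma^2+(1-\gamma^2)q\quad\text{for these }F\text{ observations,}\tag{3.8}$$

$$\Delta_k=1+\kappa-\lambda^2\left[1+q+\kappa(1-\sigma_1)^2\right].\tag{3.9}$$

If both right-hand sides have a positive margin, $F$ increases by at least one.

The numerical bounds below follow from (3.3). In particular, $0.51512<\lambda^2<0.51515$ and $0.07963<\gamma^2<0.07970$.

**Point 1: $\kappa<\kappa_*$.** We distinguish four cases.

(a) *The state is balanced.* Apply $P_1^+$, with $I=\{k\}$. The bracket in (3.4) is at least $\lambda^2-1$ for $s_i=1$, and at least $4\gamma^2-(2-\gamma)^2$ for $s_i=-1$. Hence, for $i\ne k$,

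$$\Delta_i\ge\gamma^2-\kappa(4-4\gamma-3\gamma^2)=(4-4\gamma-3\gamma^2)(\kappa_*-\kappa).$$

Also $\Delta_k\le4\kappa+\gamma^2-2\gamma<-0.3$. The new state is collapsed.

(b) *The state is light and $q\le1/8$.* Put

$$A=\gamma^2-Q>0.0152,\qquad B=A+\kappa\left[(1+\gamma)^2-(1+y)^2\right].$$

If $B\ge0.001$, apply $P_1^+$. Positive observations other than $k$ have $\Delta_i\ge A-\kappa(1-\lambda^2)>0.0005$. Negative ones have $\Delta_i\ge B$, and $\Delta_k<-0.3$. The new state is collapsed.

If $B<0.001$, then $\kappa>0.01$, because $(1+y)^2-(1+\gamma)^2\le3-6\gamma<1.31$. Apply $P_1^-$. Positive observations have $\Delta_i\ge A$. All but at most $\sqrt N/4$ negative ones have $\Delta_i\le B-4\kappa\gamma<-0.01$. The new state is separated, hence balanced, and (a) applies.

(c) *The state is light and $q\ge3/4$.* Some $k$ has $v_{1k}\ge3/4$. Draw the labelling whose class 1 is $\{k\}$. For $i\ne k$,

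$$\Delta_i\le\kappa-(3\lambda/4+\gamma)^2+\lambda/2<-0.2 .$$

Moreover, $D_k(w_1)\le4\kappa+2(\lambda/4)^2<0.2$ and $D_k(w_2)\ge1$. The new state is collapsed.

(d) *The state is light and $1/8<q<3/4$.* Apply the growth move. Since $\kappa(4\lambda^2-1)<0.0322$, the right-hand side of (3.8) exceeds

$$-0.0322-\gamma^2+(1-\gamma^2)/8>0.003,$$

and that of (3.9) exceeds

$$-0.0322+1-\tfrac74\lambda^2>0.06 .$$

Thus $F$ increases. By (3.7), case (d) occurs at most nine times in succession. This proves Point 1.

**Point 2: $\kappa>\kappa_*$.** When $\sigma_1\ge0$, we have $q\le\max_iv_{1i}\le(1+\sigma_1)/2$. By convexity in $\sigma_1$,

$$q+\kappa(1-\sigma_1)^2\le\max(1,\tfrac12+\kappa).\tag{3.10}$$

Under move $Z$, all but at most $\sqrt N/4$ negative observations have $\Delta_i\le-4\kappa\gamma$. The positive ones have

$$\Delta_i\ge\kappa(1+\gamma)^2-\lambda^2\left[q+\kappa(1-\sigma_1)^2\right]\ge4\kappa\gamma-Q.\tag{3.11}$$

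If $\kappa\ge1/3$, the middle term exceeds $0.03$ by (3.10), and one move suffices. Assume from now on that $\kappa_*<\kappa<1/3$, and put

$$Q_1=0.03+\kappa\left[(1+\gamma)^2-(1-y)^2\right].$$

(a) *$Q\le0.03$.* This includes the balanced states. Since $4\kappa\gamma>0.034$, move $Z$ gives a separated state.

(b) *$0.03<Q\le Q_1$.* Apply $P_2^-$. Positive observations have $\Delta_i\ge\gamma^2/2-0.03>0.009$. All but at most $\sqrt N/4$ negative ones have

$$\Delta_i\le\gamma^2/2-0.03-\kappa(1-\lambda^2)<-0.004 .$$

The new state is separated.

(c) *$Q>Q_1$.* Apply the growth move. Let $\rho=(1+\gamma)/\lambda>1.786$, so that $(1-\gamma^2)q=\rho Q$. The right-hand side of (3.8) is at least $0.03\rho-\gamma^2+\kappa H(y)$, where

$$H(y)=1-(\lambda+y)^2+\rho\left[(1+\gamma)^2-(1-y)^2\right].$$

The function $H$ is concave and exceeds $1.6$ at $y=0$ and at $y=\lambda$. Hence the right-hand side of (3.8) exceeds $0.02$.

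It remains to bound (3.9). At the first growth move $\sigma_1\ge0$, and (3.10) gives

$$\Delta_k\ge1+\kappa-2\lambda^2=\kappa-\kappa_* .$$

At later growth moves $F\ge1$. With $x=1/n_1\le1+o(1)$, we then have $q\le x$ and $\sigma_1\ge2x-1-o(1)$. By convexity in $x$,

$$q+\kappa(1-\sigma_1)^2\le x+4\kappa(1-x)^2+o(1)\le\max(1,4\kappa)+o(1).$$

Therefore $\Delta_k\ge\min(\kappa-\kappa_*,\,0.13)$, and $F$ increases. Since $q>0.058$ in case (c), (3.7) shows that this case occurs at most 18 times in succession. This proves Point 2 and completes Step 2.

**Step 3.** For fixed $v_j$ and $u_j$, the quantity $\Delta_i$ is a quadratic polynomial in $\gamma$ with bounded coefficients. We may therefore choose $\varepsilon$ so small that Step 2 remains valid, with halved margins, whenever the successive values of $\gamma$ lie in $W=[\gamma_*-\varepsilon,\gamma_*+\varepsilon]$. We also require Step 1 to apply with $\bar\gamma=\gamma_*+\varepsilon$.

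The indices $n$ with $\gamma_n\in W$ are consecutive. After the first of them, and while $\gamma_n$ stays in $W$, the means lie in the convex hull of the sample and the weights are at least $1/(10N)$. Hence $|\ell_i|=O(d)$. Each prescribed admissible labelling is then drawn with conditional probability at least $e^{-C_1Nd}$, where $C_1$ depends only on $\kappa$.

By Steps 1 and 2, each block of 20 such iterations ends in the target set with conditional probability at least $e^{-20C_1Nd}$. Take $C=20C_1+1$. For large $N$, the probability of missing the target in every block is at most $e^{-N}$.

Once reached, the target is never left, by Step 1. Moreover, all observations are eventually firm according to one fixed labelling $z$. Since $\beta d\ge b+1$ for large $N$, Lemma 1 gives convergence to a local maximizer $\phi^\infty$, with $\|t(\phi^\infty)-z\|_1\le Ne^{-\beta d}$.

If $\kappa<\kappa_*$, one class of $z$ is a singleton. The relation $\phi^\infty=M(t(\phi^\infty))$ then gives (i). If $\kappa>\kappa_*$, then $z$ is the true labelling up to an exchange. The proof of Proposition 1(i) and the uniqueness in Lemma 1 give (ii). ∎

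## 4. Larger thresholds

One might hope to prevent the collapse by forbidding very small classes in the S step. The experiments of [4], for instance, use the threshold $2/N$. No fixed $m$ achieves this for all separations.

**THEOREM 2.** *For every $m\ge1$ there are positive constants $\kappa_m,\gamma^{(m)},\varepsilon,C$ with the following property. Assume (H1) and (H2) with $\kappa<\kappa_m$, and let $N$ be large and the sample be in $E_N$.*

*Take any starting point and any schedule with at least $e^{CNd}$ terms in $[\gamma^{(m)}-\varepsilon,\gamma^{(m)}+\varepsilon]$. With probability at least $1-e^{-N}$, SAEM converges to a local maximizer in which one weight is at most $(m+o(1))/N$.*

*Proof.* Call a state *$m$-collapsed* if between 1 and $m$ observations are firm in one class and all the others are firm in the other class. Proposition A.1 in the Appendix provides the analogues of Steps 1 and 2 for these states, with margins and a number of moves depending only on $m$. Step 3 then applies, with this number in place of 20. ∎

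Under the assumptions of Proposition 1(ii), the limit again retains only a vanishing fraction of $\sup L-L_0$.

## 5. A univariate sample on which no schedule works

Theorems 1 and 2 leave open the possibility that some intermediate cooling rate always succeeds. We now rule this out. Let $d=1$, $N=60$ and $m=1$, and put

$$\xi_1=\dots=\xi_{55}=0,\qquad\xi_{56}=\dots=\xi_{59}=10,\qquad\xi_{60}=31 .$$

**THEOREM 3.** *Let $S$ be sufficiently large, and let the sample satisfy $|x_i-S\xi_i|\le1$ for all $i$. Then $L$ has a local maximizer $\phi^B$ with*
$$L(\phi^B)\le\sup L-10S^2,$$
*and $\phi^B$ has a neighbourhood $R_0$ with the following property. SAEM converges to $\phi^B$, up to an exchange of labels, with probability at least $1-e^{-10S^2}$ in each of these two cases:*

*(i) $\phi^0\in R_0$, and the schedule is arbitrary;*

*(ii) $\phi^0$ is arbitrary, and at least $e^{166S^2}$ terms of the schedule are $\ge0.35$.*

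**Remark.** These samples form a set with nonempty interior. Case (i) allows an arbitrarily long initial phase of pure SEM, followed by any cooling, even one chosen with knowledge of the sample.

*Proof of Theorem 3.* Here $o(1)$ refers to $S\to\infty$, and "firm" means $|\ell_i|\ge0.04S^2$. Put $b_j=a_j/S$ and $c=(b_1+b_2)/2$, so that

$$\ell_i=\log(p_1/p_2)+S^2(b_2-b_1)(c-x_i/S).\tag{5.1}$$

Let $z^G$ be the labelling whose class 1 consists of the zeros, and $z^B$ the one whose class 2 is $\{60\}$. Up to $o(1)$, their parameters are as follows.

| Labelling | $(b_1,b_2)$ | $c$ | Within-class sum of squares divided by $S^2$ |
|---|---|---|---|
| $z^G$ | $(0,\ 14.2)$ | $7.1$ | $352.8$ |
| $z^B$ | $(40/59,\ 31)$ | $15.838\ldots$ | $372.88\ldots$ |

Among the parameters with both weights at least $1/200$, define

$$R=\{b_2-b_1\ge1,\ 10.1\le c\le30\},$$
$$R_0=\{|b_1-40/59|\le0.001,\ |b_2-31|\le0.001\}\subset R .$$

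We add to each set its image under the exchange of labels, and argue by symmetry.

**Step 1: the set $R$ freezes at $\gamma=0.35$.** In $R$, every observation is firm in its $z^B$ class, so $T(\phi)$ is within $o(1)$ of $M(z^B)$. If $\gamma\le0.35$, any admissible draw gives

$$10.29\le c\le21.2,\qquad b_2-b_1\ge0.65\times30.32-0.35\times31>1,$$

with weights at least $1/120$. Hence $R$ is absorbing for $\gamma\le0.35$. By Lemma 1, a sequence which stays in $R$ converges to a local maximizer $\phi^B$ interior to $R_0$.

All observations are firm at $\phi^B$. By the table,

$$L(\phi^B)=-(186.44\ldots+o(1))S^2,\qquad L(M(z^G))\ge-(176.4+o(1))S^2 .$$

This gives the stated gap.

**Step 2: leaving $R_0$ is very unlikely.** For any $\gamma$, drawing $z^B$ in $R$ leads to $R_0$, and this draw has probability at least $1/2$. In $R_0$, (5.1) gives $|\ell_i|\ge176S^2$ for all $i$, the smallest value being about $30.32\times5.84\,S^2$ at the tens. The probability of leaving $R_0$ in one iteration is thus at most

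$$\epsilon_1=60e^{-176S^2}.$$

**Step 3: entering $R_0$ is less unlikely.** We claim that, from any parameter, five iterations with $\gamma\ge0.35$ end in $R_0$ with probability at least $\delta=e^{-165S^2}$.

After the first iteration, and throughout the remaining ones, the weights are at least $1/200$ and the means lie in the convex hull of the sample. Say $b_1\le b_2$.

At the second iteration, draw $z^G$ if $c\le10$, and $z^B$ otherwise. By (5.1), this has probability $e^{-O(S)}$. Since $t_i$ is a nonincreasing function of $x_i$, the operator $T$ preserves the order of the means. The new parameter therefore has $b_2-b_1\ge4.9$, and hence $2.4\le c\le28.6$.

At any such parameter, the zeros are firm in class 1 and $x_{60}$ is firm in class 2. Let $\theta\in[0,4]$ be the posterior mass of the tens in class 1. Up to $o(1)$, the scaled means of $T(\phi)$ are

$$\frac{10\theta}{55+\theta}\qquad\text{and}\qquad10+\frac{21}{5-\theta}.$$

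Both increase with $\theta$, so their midpoint lies between those of $z^G$ and $z^B$. Drawing $z^B$ then gives $b_2-b_1\ge13$ and

$$15.85\ge c\ge0.65\times7.1+0.35\times15.838-o(1)>10.1 .$$

In other words, it leads to $R$.

If the current midpoint satisfies $c\ge9.99$, this draw has probability at least $e^{-2S^2}$. If $c<9.99$, all observations are firm in their $z^G$ class. We then first draw $z^G$, which has probability at least $1/2$ and leads within $o(1)$ of $M(z^G)$. From there, $z^B$ has probability

$$\exp\{-(4\times14.2\times2.9+o(1))S^2\}=\exp\{-(164.72+o(1))S^2\}.$$

In both cases, $R$ is reached by the fourth iteration. Drawing $z^B$ at the remaining iterations proves the claim.

**Step 4.** Let $\tau$ be the number of terms $\gamma_n\ge0.35$, and put $\pi_n=P(\phi^n\notin R_0)$. Step 2 gives $\pi_{n+1}\le\pi_n+\epsilon_1$. Steps 2 and 3 give

$$\pi_{n+5}\le(1-\delta)\pi_n+5\epsilon_1\qquad\text{whenever }n+5\le\tau .$$

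Therefore

$$\pi_\tau\le(1-\delta)^{\lfloor\tau/5\rfloor}\pi_0+9\epsilon_1/\delta=(1-\delta)^{\lfloor\tau/5\rfloor}\pi_0+540e^{-11S^2}.$$

In either case of the theorem, this is at most $e^{-10S^2}$ for large $S$. From time $\tau$ on, Step 1 applies. ∎

## 6. Conclusion

The local convergence statement of Celeux and Diebolt cannot be strengthened to a general global one by a choice of schedule. Theorem 3 shows this already for two univariate components.

Theorem 1 shows that the failure of slow cooling also occurs for typical samples from a correctly specified model. In that model, with $m=1$, the outcome is decided by the crossing of two explicit freezing curves, $f$ and $g$. A separation $|\mu|^2>(\kappa_*+o(1))\,d$ is needed for slow cooling to recover the clusters, although the likelihood identifies them for every $\kappa>0$.

Several restrictions should be kept in mind. The covariances are known and the number of components is held at two. The threshold is sharp only for $m=1$, and the case $\kappa=\kappa_*$ is not treated. Theorems 1 and 2 require exponentially long cooling and say nothing about short runs. Finally, our results concern the limit of the SAEM sequence. They do not cover procedures which adapt $\gamma_n$ to the trajectory or return the best parameter visited.

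## APPENDIX

We keep the notation of Section 3. Choose $\gamma^{(m)}$ so that

$$\frac12<(1-\gamma^{(m)})^2<\frac{m+1}{2m+1}.\tag{A.1}$$

In particular, $0.18<\gamma^{(m)}<0.3$.

**Proposition A.1.** *There are $\kappa_m>0$ and $\bar\gamma>\gamma^{(m)}$ such that the following holds for $\kappa<\kappa_m$, for large $N$ and on $E_N$.*

*(i) An iteration with $\gamma\le\bar\gamma$ preserves each $m$-collapsed configuration, whichever admissible labelling is drawn.*

*(ii) For $\gamma=\gamma^{(m)}$, an $m$-collapsed state can be reached from every state by a number of admissible labellings bounded in terms of $m$.*

*Proof.* The term containing $\kappa$ in (3.2) has absolute value at most $4\kappa$. It therefore suffices to treat $\kappa=0$, with margins depending only on $m$, and then to take $\kappa_m$ to be one eighth of the smallest margin. We again omit the $o(1)$ terms.

(i) Choose $\bar\gamma>\gamma^{(m)}$ with $(1-\bar\gamma)^2>1/2$. Let the firm class 1 be $A$, with $|A|=r\le m$. Up to $o(1)$ in $\ell^1$, the vector $v_1$ is uniform on $A$, and $v_2$ is diffuse. The entries of $u_1$ and $u_2$ are at most $1/m$, and at least one of these two vectors is diffuse.

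For $i\notin A$,

$$\Delta_i\le-\lambda^2/r+\left(2\gamma u_{1i}-\gamma^2|u_1|^2\right)+\gamma^2|u_2|^2 .$$

For $i\in A$, using $\langle v_1,u_1\rangle\le1/r$,

$$\Delta_i\ge\lambda^2/r-\left(2\gamma u_{2i}-\gamma^2|u_2|^2\right)-\gamma^2|u_1|^2 .$$

Each term in parentheses is at most $(2\gamma-\gamma^2)/m=(1-\lambda^2)/m$, and each last term is at most $\gamma^2/m\le(1-\lambda^2)/m$. In each display, one of these two terms is negligible. Both bounds thus have margin at least $(2\lambda^2-1)/m>0$.

(ii) Put $q_0=\gamma^2/(\lambda m)$, so that

$$\lambda^2q_0=\frac{\gamma^2-\gamma^3}m,\qquad(1-\gamma^2)q_0=\frac{\gamma^2+\gamma^3}m.\tag{A.2}$$

Suppose first that $q\le q_0$, which includes the balanced states. Move $P_m^+$ gives $\Delta_i\ge\gamma^3/m$ outside $I$, and $\Delta_i\le-(2\gamma-\gamma^2)/m$ on $I$. The new state is $m$-collapsed.

Suppose next that $q>q_0$, so that the state is light. We first make every observation firm. Consider the moves $G_r^+$ with $r_0\le r\le r_0+J$, where

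$$r_0=\lceil4/(\lambda^2q_0)\rceil\ge m,\qquad J=\lceil4/(\lambda q_0)\rceil .$$

By (3.5), the members of $I$, and all observations with $v_{1i}<\lambda q_0/4$, have $\Delta_i\le-\lambda^2q_0/2$. At most $J$ observations remain, and for them

$$\Delta_i=2\lambda v_{1i}-Q-\gamma^2/r .$$

The $J+1$ numbers $\gamma^2/r$ are at mutual distance at least $2\delta$, for some $\delta>0$ depending only on $m$. Each remaining observation therefore has $|\Delta_i|<\delta$ for at most one value of $r$. Choose a value of $r$ for which this happens to none of them.

The observation with the largest $v_{1i}$ has $v_{1i}\ge q$, so $\Delta_i\ge\gamma^3/m$ by (A.2). After this move, all observations are firm, and class 1 has between 1 and $J$ members. If it has at most $m$, we are done.

Otherwise, consider any light state with $q>q_0$ and at least $m+1$ observations firm in class 1. As in (3.7), $q\le1/(m+1)+o(1)$. Apply $G_m^+$. The members of $I$ have

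$$\Delta_i\ge\frac{1-\lambda^2}m-\frac{\lambda^2}{m+1},$$

which is positive by (A.1). The observations already firm in class 1 have

$$\Delta_i\ge(1-\gamma^2)q-\gamma^2/m\ge\gamma^3/m .$$

The other fresh observations become firm in class 2, so class 1 remains the lighter class.

Each such move adds $m$ firm observations to class 1. Since $q\le1/n_1$, we obtain $q\le q_0$ after at most $\lceil1/q_0\rceil+1$ of these moves. The first case then applies. ∎
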